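# Sharp Mixing Thresholds for Generic Non-invertible Volume-Preserving Maps with an Application to Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart observations of a dynamical system must be to become asymptotically independent, when the states are recorded on a regular grid of mesh $\delta\to0$. The results hold for a residual set of non-invertible, volume-preserving $C^r$ local diffeomorphisms, $2\le r\le\infty$, of a closed connected $d$-dimensional manifold. No hyperbolicity is assumed. The $\alpha$-, $\beta$- and $\phi$-type coefficients between one recorded state and the future drop abruptly to zero after
$$\frac{\log(1/\delta)}{\lambda_1},\qquad \frac{d\log(1/\delta)}{\sum_i\lambda_i^+},\qquad \frac{d\log(1/\delta)}{\sum_i\lambda_i}$$
steps, respectively, where the $\lambda_i$ are the Lyapunov exponents. Hence a thinned, recorded orbit agrees with an i.i.d. sample, up to a vanishing fraction of its entries, at every data rate below the Kolmogorov–Sinai entropy. As a preparatory step we show that geometric time-reversed $\mathcal C$-mixing holds on an open and dense set of these maps.

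## 1 Introduction

Guarantees for learning methods are usually proved for independent data and then carried over to time series by thinning. One keeps observations that are so far apart that they behave like an independent sample, and the required gap decides how much the series is worth. For the orbit of a deterministic map, no gap suffices if the states are known exactly. The question therefore concerns observations of finite precision, or test functions of limited roughness.

Hang and Steinwart [11] proved a Bernstein inequality for systems that are geometrically $\mathcal C$-mixing in the sense of Maume-Deschamps [16]. It matches the i.i.d. inequality up to a logarithmic factor, which is the gap used in their proof. Their work raises two questions: how common are such systems, and what is the true gap? Exponential decay of correlations shows that a gap of order $\log(1/\delta)$ suffices at precision $\delta$. It does not locate the transition, or show that there is a sharp one.

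Sharp answers are known in algebraic and in random models. Fannjiang and Wołowski [10] computed the related dissipation time of linear toral automorphisms by arithmetic methods. For nonlinear Anosov maps, [9] gives its order of magnitude. Random sparse Markov chains have a cutoff at the time allowed by their entropy [4]. For non-invertible maps that are not expanding, Tsujii [21] gave a criterion for quasi-compactness of the transfer operator on a Sobolev space, and [1, 2] constructed open sets of ergodic volume-preserving examples. These last works do not address the gap.

In this work we find the gap for generic non-invertible volume-preserving local diffeomorphisms. It depends on the notion of independence. The three classical notions lead to three sharp thresholds, governed by the top Lyapunov exponent, the Kolmogorov–Sinai entropy $h$, and the mean volume expansion. The middle one has a simple meaning. A recorded state carries about $d\log(1/\delta)$ units of information, while the system produces $h$ units per step. We show that generically this is the only obstacle to independence. The statement fails for some linear expanding maps, so it cannot be deduced from decay of correlations.

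The proof follows the entropy of a measure from scale to scale as the measure is pulled back by the map. Several ideas are borrowed:

- Averaging derivatives over preimages comes from [2, 21].
- Perturbing many inverse branches at once comes from Tsujii [20].
- Lemma 5.1 is an entropy version of the subcritical projection and multislicing estimates of Bourgain, He and Bénard–He [3, 5, 12]. We apply it through local entropy averages, as in [14].
- Lemma 5.2 is a $C^2$ version of the estimate in [21]; see also [8].
- Gaining dimension first and finishing with a spectral bound follows Bourgain and Gamburd [6].

The main new step is a recursion for the entropy that loses nothing to first order and accounts for the stable directions (Lemma 5.5).

Section 2 introduces the class of maps and shows that it is generic and $\mathcal C$-mixing. Section 3 states the thresholds and compares them with known results. Section 4 draws consequences for learning, and Section 5 contains the proofs.

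## 2 Transversal maps and $\mathcal C$-mixing

Let $M$ be a closed connected Riemannian manifold of dimension $d$ whose volume $\mu$ has total mass one. For $2\le r\le\infty$, let $\mathcal E^r$ be the set of non-injective $C^r$ local diffeomorphisms $T:M\to M$ that preserve $\mu$. With $J:=|\det DT|$, invariance means that
$$Pu(x):=\sum_{y\in T^{-1}x}\frac{u(y)}{J(y)}$$
satisfies $P1=1$. In particular $J>1$. The set $\mathcal E^r$ is closed in $C^r(M,M)$, so it is a Baire space.

The Markov chain $(Y_n)$ with transition operator $P$ is the *backward chain*. Its kernel $P^n(x,\cdot)$ is the conditional law of a $\mu$-distributed point $y$ given $T^ny=x$. We write $\mathbb E_x$ for the expectation when $Y_0=x$, and put
$$B_n:=\bigl(DT^n(Y_n)\bigr)^{-1}.$$

Let $\|u\|_{\rm Lip}:=\|u\|_\infty+\mathrm{Lip}(u)$. For this norm, geometric time-reversed $\mathcal C$-mixing in the sense of [11], with exponent one, amounts to the existence of $b,c>0$ such that
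$$\Bigl\|P^nu-\int u\,d\mu\Bigr\|_\infty\le c\,e^{-bn}\|u\|_{\rm Lip},\qquad n\ge0. \tag{1}$$

Let $B$ be an invertible linear map with singular values $s_1(B)\ge\dots\ge s_d(B)$. For a subspace $W$ of dimension $j$ we define
$$\ell(B,W):=\log\frac{s_1(B)\cdots s_j(B)}{|\det(B|_W)|}\ \ge 0 .$$

**Definition 2.1.** Let $\Delta_n(T):=\sup\mathbb E_x\,\ell(B_n,W)$, where the supremum runs over all $x\in M$ and all subspaces $W\subset T_xM$. We call $T\in\mathcal E^2$ *transversal* if $\liminf_n\Delta_n(T)/n=0$.

Thus no fixed subspace grows at an exceptionally slow rate along a substantial part of the inverse branches. Each $\Delta_n$ is continuous in the $C^1$ topology.

**Example 2.2.** Conformal maps have $\Delta_n=0$, so for $d=1$ every map in $\mathcal E^2$ is transversal. If $S$ is a smooth volume-preserving diffeomorphism of a closed connected manifold $M'$, then $(\theta,z)\mapsto(2\theta,Sz)$ on $\mathbb T\times M'$ belongs to $\mathcal E^\infty$. Such a map need not even be ergodic.

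**Theorem 2.3.** *For $2\le r\le\infty$, the transversal maps form a dense $G_\delta$ subset of $\mathcal E^r$.*

**Theorem 2.4.** *Every transversal map has a $C^1$ neighbourhood in $\mathcal E^2$ in which each map satisfies (1), with constants depending on the map. In particular, (1) holds on an open and dense subset of $\mathcal E^r$.*

Non-invertibility is essential, since $P$ is an isometry for the supremum norm when $T$ is invertible.

## 3 Three sharp thresholds

**Definition 3.1.** A *grid* is a family $(\mathcal Q_\delta)_{0<\delta\le1}$ of finite Borel partitions of $M$ with the following properties for some constant $c$. Every cell of $\mathcal Q_\delta$ has diameter at most $\delta$ and contains a ball of radius $\delta/c$. Moreover,
$$\mu\{x:\mathbb B(x,\rho\delta)\not\subset\mathcal Q_\delta(x)\}\le c\rho,\qquad\rho>0, \tag{2}$$
where $\mathcal Q_\delta(x)$ is the cell of $x$ and $\mathbb B$ denotes a closed ball.

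Cubes on a torus form a grid, and so do the regular subdivisions of a smooth triangulation. Let $x$ have law $\mu$, and let $\xi_j:=\mathcal Q_\delta(T^jx)$ be the recorded states. We write $\Xi_n:=(\xi_j)_{j\ge n}$ and $\|\nu-\mu\|_\delta:=\frac12\sum_{Q\in\mathcal Q_\delta}|\nu(Q)-\mu(Q)|$, and define
$$\begin{aligned}
\alpha_\delta(n)&:=\sup\{|\mu(A\cap A')-\mu(A)\mu(A')|:A\in\sigma(\xi_0),\ A'\in\sigma(\Xi_n)\},\\
\beta_\delta(n)&:=\mathbb E\,\|\mu(\,\cdot\mid\Xi_n)-\mu\|_\delta,\\
\phi_\delta(n)&:=\sup_{y\in M}\|P^n(y,\cdot)-\mu\|_\delta .
\end{aligned}$$
The first two coefficients compare $\xi_0$ with the whole recorded future. The third conditions on the exact future and takes the worst case. It is the analogue of the time-reversed $\mathcal C$-mixing coefficient for functions that are constant on cells. All three are non-increasing in $n$, and they are bounded by $1/4$, $1$ and $1$, respectively.

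A transversal map is mixing by Theorem 2.4. Let $\lambda_1\ge\dots\ge\lambda_d$ be its Lyapunov exponents, and put
$$h:=\sum_i\max(\lambda_i,0),\qquad F:=\sum_i\lambda_i=\int\log J\,d\mu>0 .$$
By Pesin's formula [15], $h$ is the Kolmogorov–Sinai entropy. The main result of this work is the following.

**Theorem 3.2.** *Let $T\in\mathcal E^2$ be transversal, fix a grid, and define*
$$n_\alpha:=\frac{\log(1/\delta)}{\lambda_1}\ \le\ n_\beta:=\frac{d\log(1/\delta)}{h}\ \le\ n_\phi:=\frac{d\log(1/\delta)}{F}.$$
*For every $\gamma\in(0,1)$ the following limits hold as $\delta\to0$, uniformly in $n$ in the stated ranges.*

1. *$\alpha_\delta(n)\to1/4$ for $n\le(1-\gamma)n_\alpha$, and $\alpha_\delta(n)\to0$ for $n\ge(1+\gamma)n_\alpha$.*
2. *$\beta_\delta(n)\to1$ for $n\le(1-\gamma)n_\beta$, and $\beta_\delta(n)\to0$ for $n\ge(1+\gamma)n_\beta$.*
3. *$\phi_\delta(n)\to1$ for $n\le(1-\gamma)n_\phi$, and $\phi_\delta(n)\to0$ for $n\ge(1+\gamma)n_\phi$.*

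*For $n\le(1-\gamma)n_\beta$, even the law of the pair $(\xi_0,\xi_n)$ has total variation distance $1-o(1)$ from the product of its marginals.*

Part 3 says that the weighted preimages of every point equidistribute down to the finest scale that their entropy permits. We claim no rate for the limits. The following examples put the theorem in context.

**Example 3.3.** Consider the expanding map $(x_1,x_2)\mapsto(2x_1,4x_2)$ on $\mathbb T^2$, with dyadic squares of side $2^{-p}$. For $n<p$, both $\xi_0$ and $\xi_n$ determine the $(n+1)$-st binary digit of $x_1$. So no coefficient is small before time $p$, while the three formulas give about $p/2$, $2p/3$ and $2p/3$. This map satisfies (1), but all three conclusions fail. They hold for its generic perturbations in $\mathcal E^r$.

**Example 3.4.** The toral endomorphism $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ has eigenvalues $2\pm\sqrt2$. For transversal maps $C^1$-close to it, the thresholds are approximately $0.81$, $1.63$ and $2.89$ times $\log(1/\delta)$. Conditioning on the exact future, as $\mathcal C$-mixing does, overestimates the gap needed for the recorded data whenever some exponent is negative.

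**Example 3.5.** For $n\ge(1+\gamma)n_\beta$ and small $\delta$, Sinai's factor theorem [19] provides *some* measurable partition that has the cell probabilities of $\mathcal Q_\delta$ and is independent under $T^n$. That partition depends on $T$ and need not have any regularity. By part 2, for a transversal map any prescribed grid does the same job asymptotically. The constant $d/h$ also governs the dissipation time of irreducible ergodic toral automorphisms [10].

## 4 Applications to Statistical Learning

### 4.1 The effective sample size

For integers $n,l\ge1$, let $e_\delta(n,l)$ be the smallest expected fraction of differing entries over all couplings of $(\xi_0,\xi_n,\dots,\xi_{(l-1)n})$ with $l$ independent copies of $\xi_0$.

**Corollary 4.1.** *In the setting of Theorem 3.2, $e_\delta(n,l)\le\beta_\delta(n)\to0$ uniformly over $l\ge1$ and $n\ge(1+\gamma)n_\beta$. Conversely, $e_\delta(n,l)\ge1/3-o(1)$ uniformly over $l\ge2$ and $1\le n\le(1-\gamma)n_\beta$.*

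In this sense, thinning an orbit of length $N$ yields
$$(1+o(1))\,\frac{Nh}{d\log(1/\delta)}$$
independent observations, and it cannot yield more.

For example, let $\mathcal F$ be any class of $[0,1]$-valued losses that depend only on the recorded state. The maximal deviation between empirical and true risk over $\mathcal F$ changes by at most $1/l$ when one observation is changed. Its expectation for the thinned orbit therefore differs from its expectation for i.i.d. data by at most $\beta_\delta(n)$, whatever the size of $\mathcal F$.

### 4.2 A Bernstein inequality for generic maps

Theorem 2.4 verifies the mixing hypothesis of [11, Theorem 3.1], which gives the following.

**Corollary 4.2.** *For every $T$ in an open and dense subset of $\mathcal E^r$, the following holds. Let $A,B>0$, and let $f$ satisfy $\int f\,d\mu=0$, $\mathrm{Lip}(f)\le A$, $\|f\|_\infty\le B$ and $\int f^2d\mu\le\sigma^2$. Then, for $\varepsilon>0$ and $n\ge n_0(T,A/B)$,*
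$$\mu\Bigl\{\frac1n\sum_{i=1}^nf\circ T^i\ge\varepsilon\Bigr\}\le2\exp\Bigl(-\frac{n\varepsilon^2}{8(\log n)^2(\sigma^2+\varepsilon B/3)}\Bigr).$$

## 5 Proofs

We fix a grid and write $\mathcal P_a:=\mathcal Q_{e^{-a}}$ for $a\ge0$. The number $K\ge1$ satisfies $\|DT\|,\|(DT)^{-1}\|<e^K$. Since $T$ is $C^2$, there is an $L\ge1$ with $\|Pu\|_{\rm Lip}\le L\|u\|_{\rm Lip}$. The letter $C$ denotes constants that may change from line to line, and $\pi_V$ is the orthogonal projection onto $V$.

The identity $|\det(B|_W)|=|\det B|\,|\det(B^{-\top}|_{W^\perp})|$ gives $\ell(B,W)=\ell(B^{-\top},W^\perp)$. In particular, every unit vector $e$ satisfies
$$\mathbb E_x\log|B_n^{-\top}e|\ge\mathbb E_x\log\|B_n^{-1}\|-\Delta_n. \tag{3}$$

### 5.1 Proofs of Section 2

**Proof of Theorem 2.3.** We may assume $d\ge2$. The transversal maps form the set $\bigcap_k\bigcup_{N\ge k}\{\Delta_N<N/k\}$. Fix $T\in\mathcal E^2$, an integer $r\ge2$ and $\varepsilon\in(0,1)$. By Baire's theorem it suffices to find, for all large $N$, a smooth volume-preserving diffeomorphism $g$, tending to the identity in $C^r$ as $N\to\infty$, such that $T_g:=T\circ g^{-1}$ satisfies
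$$\Delta_N(T_g)\le(1+2dK)\varepsilon N+1. \tag{4}$$

**A random perturbation.** By Gaussian elimination there is a product of elementary shears $\Theta(z)=\prod_{l=1}^D(I+z_lE_{i_lk_l})$, $i_l\ne k_l$, that maps $\mathbb R^D$ onto $SL_d(\mathbb R)$. Shears and coordinate translations are flows of the divergence-free fields $(\partial_kH)e_i-(\partial_iH)e_k$, with $H(u)=u_k^2/2$ and $H(u)=u_k$, respectively. Multiply each $H$ by a bump function and compose the flows. This gives a smooth family $G_{z,b}$ of volume-preserving diffeomorphisms of $\mathbb R^d$, supported in a fixed ball, with $G_{0,0}=\mathrm{id}$. For small $(z,b)$ we have $G_{z,b}(u)=\Theta(z)u+b$ on a prescribed ball.

Let $\rho:=e^{-\eta N}$, with $\eta>0$ chosen below, and let $A:=r+d+1$. Take a finite atlas in which $\mu$ is Lebesgue measure, and a maximal $\rho$-separated set in $M$. For each point $c$ of this set, define $g_c(u):=\rho\,G_{z,b}(u/\rho)$ in a chart translated so that $c=0$. The parameters $(z,b)$ are uniform on $[-\rho^A,\rho^A]^{D+d}$ and independent for different $c$. We arrange that $g_c$ is affine on $\mathbb B(c,2\rho)$ and supported in $\mathbb B(c,C_1\rho)$.

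Let $g$ be the composition of all $g_c$ in a fixed order. There are $O(\rho^{-d})$ factors, each within $O(\rho^{A+1-r})$ of the identity in $C^r$. So $g$, and every composition of some of its factors, is within $O(\rho^2)$ of the identity in $C^r$.

The backward chain of $T_g$ chooses $\tilde Y_n\in T^{-1}(Y_{n-1})$ with probability $1/J(\tilde Y_n)$ and sets $Y_n=g(\tilde Y_n)$. We generate these choices by a fixed measurable rule from auxiliary uniform variables. Fix $x$ and a subspace $W\subset T_xM$ of dimension $0<j<d$. Run $R$ chains $Y^1,\dots,Y^R$ from $x$, with the same $g$ and independent auxiliary variables.

Call a chain *bad* if $\ell(B_N,W)>\varepsilon N$. Given $n_0$, call the chains *separated* if each $Y^i_{n_0}$ has distance more than $(C_1+4)\rho$ from all $Y^{i'}_n$ with $1\le n\le N$ and $(i',n)\ne(i,n_0)$.

**Separation is likely for every $g$.** Let $\vartheta:=1/\min J<1$. The map $T_g^k$ is injective on every set $E$ of diameter at most $e^{-Kk}/C$. Hence, from any starting point,
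$$\Pr(Y_n\in E)\le\vartheta^{\min(n,k)} .$$
For sets of diameter $O(\rho)$ we can take $k$ proportional to $N$. We bound the probability that $Y^i_{n_0}$ and $Y^{i'}_n$ are too close in three cases, with $N$ large.

- If $n>2n_0$, condition on all chains up to time $n_0$. The bound is $\vartheta^{\min(n-n_0,k)}$.
- If $n\le2n_0$ and $i'\ne i$, condition on chain $i'$. The bound is $\vartheta^{n_0}$.
- If $n\le2n_0$ and $i'=i$, put $n':=\max(n,n_0)$, $p:=|n-n_0|$ and $y:=Y^i_{n'}$. Closeness means $\mathrm{dist}(y,T_g^py)=O(\rho)$. Then $y$ lies within $C(n_0)\rho$ of $T_g^{pn'}y=T_g^{(p-1)n'}x$, which does not depend on the chain. The bound is again $\vartheta^{n_0}$.

Separation thus fails with probability at most $CR^2n_0\vartheta^{n_0}+o(1)$. Given $R$, we fix $n_0$ so that this is below $\varepsilon^R/2$ for large $N$.

**Separated chains are rarely all bad.** Freeze the auxiliary variables. If the chains are separated, there are distinct net points $c_1,\dots,c_R$ with $\mathrm{dist}(\tilde Y^i_{n_0},c_i)\le\rho$. We take a union bound over the $O(\rho^{-dR})$ such tuples, and for each tuple we freeze the parameters of all other factors.

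By separation, $g_{c_i}$ acts only on chain $i$, and only at step $n_0$. So chain $i$ coincides with the modified chain in which $g_{c_1},\dots,g_{c_R}$ are omitted everywhere, except for this one use of $g_{c_i}$. The modified chain depends only on the parameters $(z,b)$ of $g_{c_i}$. The $R$ modified chains are therefore independent.

The point $\rho u$ to which $g_{c_i}$ is applied does not depend on $(z,b)$, and we may assume that it lies in $\mathbb B(c_i,2\rho)$. The rest of the modified chain depends only on $v:=\Theta(z)u+b$. Its derivative has the form $B''(v)\Theta(z)B'$, where $B'$ is fixed and $\|(B')^{\pm1}\|\le C(n_0)$.

Let $\omega'$ be a unit $j$-vector of $B'W$, and let $\omega''(v)$ be a unit $j$-vector of a most expanded $j$-dimensional subspace of $B''(v)$. If the chain is bad, then
$$|\langle\omega''(v),\Lambda^j\Theta(z)\,\omega'\rangle|\le C(n_0)\,e^{-\varepsilon N}. \tag{5}$$
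For fixed $v$, the inner product is a polynomial in $z$ of bounded degree. It is nonzero because $\Theta$ is onto. By compactness of the Grassmannian, its supremum on $[-1,1]^D$ is bounded below uniformly in $\omega'$ and $\omega''$.

By the Remez inequality [7], a nonzero polynomial of bounded degree is at most $\tau$ times this supremum only on a subset of $[-1,1]^D$ of measure $O(\tau^\kappa)$. Here $\kappa>0$ depends only on $d$. The substitution $(z,b)\mapsto(z,v)$ preserves Lebesgue measure, and $v$ stays in a bounded set. So (5) has probability at most $C(n_0)\rho^{-A(D+d)}e^{-\kappa\varepsilon N}$.

Choose $\eta:=\kappa\varepsilon/(4d+4A(D+d))$. Then for large $N$ the chains are separated and all bad with probability at most $e^{-\kappa\varepsilon RN/2}$.

**Conclusion.** Suppose $g$ is such that one chain is bad with probability at least $\varepsilon$. Then, given $g$, the $R$ chains are separated and all bad with probability at least $\varepsilon^R/2$. By Markov's inequality, such $g$ have probability at most $2\varepsilon^{-R}e^{-\kappa\varepsilon RN/2}$. All other $g$ satisfy $\mathbb E_x\ell(B_N,W)\le(1+2dK)\varepsilon N$, because $\ell\le2dKN$.

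The maps $T_g$ are bounded in $C^2$, so $(x,W)\mapsto\mathbb E_x\ell(B_N,W)$ is $e^{CN}$-Lipschitz. It therefore suffices for (4) to control $e^{C_2N}$ pairs $(x,W)$, where $C_2$ depends only on $T$. A union bound with $R>2C_2/(\kappa\varepsilon)$ completes the proof. ∎

For a bounded random vector $Y$, let $\lfloor Y\rfloor$ be the unit lattice cube containing it. We write $\mathsf H(Y)$ for the Shannon entropy $H(\lfloor Y\rfloor)$, and similarly $\mathsf H(Y\mid Y')$. We often use the following fact: if the conditioning confines $Y$ to a set of diameter $\rho\ge1$, then the conditional entropy is at most $d\log\rho+C$.

**Lemma 5.1.** *Let $X$ be a bounded random vector in $\mathbb R^d$, and let $m\ge1$. Let $B$ be an independent random matrix with finitely many values and with singular values in $[e^{-m},e^m]$. Suppose that $\mathbb E\,\ell(B,W)\le\Delta$ for all subspaces $W$. Then, with entropies computed for fixed $B$,*
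$$\mathbb E\,\mathsf H(BX)\ge\mathbb E\,\frac1d\sum_{i=1}^d\mathsf H\bigl(s_i(B)X\bigr)-C_d\sqrt{m(1+\Delta)} .$$

**Proof.** Orthogonal maps change $\mathsf H$ by $O(1)$, so we may assume that $B$ is positive definite. Let $B^{(u)}$ arise from $B$ by replacing each eigenvalue $s_i$ by $\min(s_i,e^u)$. Split $[-m,m]$ into $q$ intervals of length $w=2m/q$, and consider one of them, $[u,u']$.

For a subspace $V$ put
$$f(V):=\mathsf H(e^{u'}\pi_VX\mid e^uX),\qquad g(V):=f(V)-\frac{\dim V}{d}f(\mathbb R^d).$$
Then $g(0)=g(\mathbb R^d)=0$ and $g\ge-dw-C$. Let $U$ be the span of the eigenvectors of $B$ with $s_i\ge e^{u'}$. The vector $B^{(u)}X$ is a $1$-Lipschitz function of $B^{(u')}X$, and also of $e^uX$. Moreover, $\pi_UB^{(u')}X=e^{u'}\pi_UX$. Hence
$$\mathsf H(B^{(u')}X)-\mathsf H(B^{(u)}X)\ge f(U)-C\ge\frac{\dim U}{d}\bigl(\mathsf H(e^{u'}X)-\mathsf H(e^uX)\bigr)+g(U)-C. \tag{6}$$

To bound $g(U)$, choose $S$ with $g(S)\le\inf g+1$. For each $0<j<d$, choose $W_j$ of dimension $j$ such that $W_j^\perp$ contains $S$ or is contained in $S$. These subspaces do not depend on $B$.

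Suppose that $0<j=\dim U<d$, and put $\theta:=|\det(\pi_{W_j}|_U)|$. If $\theta>0$, then $\mathbb R^d=U\oplus W_j^\perp$, and both projections have norm at most $2/\theta$. For a vector in $U+S$, the second component lies in $S$. By duality,
$$|\pi_{U+S}z|\le(2/\theta)\bigl(|\pi_Uz|+|\pi_Sz|\bigr),\qquad z\in\mathbb R^d.$$
Also, $\pi_{U\cap S}z$ is a $1$-Lipschitz function of each of $\pi_Uz$ and $\pi_Sz$. Submodularity of entropy now gives
$$g(U)+g(S)\ge g(U+S)+g(U\cap S)-d\log(1/\theta)-C .$$
We have $U\cap S=0$ or $U+S=\mathbb R^d$. So one value of $g$ on the right vanishes, and the other is at least $g(S)-1$. Together with the trivial bound, this shows
$$g(U)\ge-d\min\{w,\log(1/\theta)\}-C .$$

If no $\log s_i$ lies in $(u,u')$, then $s_{j+1}/s_j\le e^{-w}$. Splitting the unit $j$-vector of $W_j$ into its component along that of $U$ and the rest gives $e^{-\ell(B,W_j)}\le\theta+e^{-w}$. Thus $g(U)\ge-d\sum_j\ell(B,W_j)-C$. On the at most $d$ other intervals we use $g(U)\ge-dw-C$.

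Now sum (6) over the intervals. Together with $\mathsf H(e^{-m}X)$, the main terms add up to $\frac1d\sum_i\mathsf H(e^{u_i}X)$, where $u_i$ is the last division point not exceeding $\log s_i$. Replacing $e^{u_i}$ by $s_i$ costs at most $dw+C$. The expected total error is at most $C(q(1+\Delta)+m/q)$. We may assume $\Delta\le2dm$, and we take $q=\lceil\sqrt{m/(1+\Delta)}\,\rceil$. ∎

For $0<s<1$, the Sobolev space $H^s$ has the norm $\|u\|_{H^s}:=\|u\|_2+[u]$, where
$$[u]^2:=\iint\frac{|u(x)-u(y)|^2}{\mathrm{dist}(x,y)^{d+2s}}\,d\mu(x)\,d\mu(y).$$
It embeds compactly in $L_2$, and Lipschitz functions are dense in it.

**Lemma 5.2.** *Suppose that $\mathbb E_x\log|B_N^{-\top}e|\ge vN$ for all $x$ and all unit vectors $e$, and put $v':=v-sK^2N$. There is a constant $C_0$, independent of $n$, such that*
$$[P^nu]\le C_0e^{-sv'n}[u]+C_n\|u\|_2,\qquad n\ge1. \tag{7}$$
*The essential spectral radius of $P$ on $H^s$ is at most $e^{-sv'}$.*

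**Proof.** Let $\theta_n:=\sup_{x,e}\mathbb E_x|B_n^{-\top}e|^{-2s}$. This sequence is submultiplicative by the Markov property, and Hoeffding's lemma gives $\theta_N\le e^{-2sv'N}$. It suffices to prove $[P^nu]^2\le C\theta_n[u]^2+C_n\|u\|_2^2$ with $C$ independent of $n$.

Cover $M$ by balls $D_\iota$ with boundedly many overlaps, whose radius is small depending on $n$. Take a smooth partition of unity $\chi_\iota$ supported in the concentric balls of half the radius. Then $[P^nu]^2\le C\sum_\iota[\chi_\iota P^nu]^2$.

We work in normal coordinates on $D_\iota$. Let $\varphi_w$ be the inverse branches of $T^n$, let $B_w$ be their derivatives at the centre, and let $p_w:=|\det B_w|$. Then
$$\chi_\iota P^nu=\sum_wp_wu_w,\qquad u_w:=\chi_\iota\,p_w^{-1}|\det D\varphi_w|\;u\circ\varphi_w .$$
For a function $f$ on $\mathbb R^d$, Plancherel's theorem gives
$$[f]_B^2:=|\det B|\iint\frac{|f(z)-f(z')|^2}{|B(z-z')|^{d+2s}}\,dz\,dz'=c_{d,s}\int|B^{-\top}\omega|^{2s}|\hat f(\omega)|^2\,d\omega .$$
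The Cauchy–Schwarz inequality at each frequency yields
$$\Bigl[\sum_wp_wu_w\Bigr]_I^2\le\theta_n\sum_wp_w[u_w]_{B_w}^2 .$$

The factor in front of $u\circ\varphi_w$ is Lipschitz and at most $2$. On $D_\iota$ we also have $\mathrm{dist}(\varphi_wz,\varphi_wz')\le2|B_w(z-z')|$. After a change of variables, $p_w[u_w]_{B_w}^2$ is therefore at most $C$ times the part of $[u]^2$ over $\varphi_w(D_\iota)^2$, plus $C_n\|u\|_2^2$. Pairs of points that are not both in $D_\iota$ contribute only to the latter term. The sets $\varphi_w(D_\iota)$ have the same overlap bound as the $D_\iota$, so summation proves (7).

Hennion's theorem [13] states that an inequality of the form (7), with a compactly embedded strong space, bounds the essential spectral radius by $e^{-sv'}$. ∎

**The local picture.** Fix $N$ and let $a$ be large. For $Q\in\mathcal P_{a-KN}$ choose $x_Q\in Q$. For $x\in Q$ put
$$X:=e^a\exp_{x_Q}^{-1}(x),\qquad\text{so that }|X|\le e^{KN}.$$
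Let $\varphi_w$ be the inverse branches of $T^N$ near $x_Q$, and put $B_w:=D\varphi_w(x_Q)$ and $p_w:=|\det B_w|$. Let $B$ equal $B_w$ with probability $p_w$, independently of $x$ given $Q$. Lemma 5.1 applies to $B$ with $m=KN$ and $\Delta=\Delta_N$. As $a\to\infty$, the following hold uniformly.

- **(L1)** From $x\in Q$, the backward chain follows branch $w$ with probability $(1+o(1))p_w$.
- **(L2)** The cell $\mathcal P_a(\varphi_wx)$ leaves at most $C$ possibilities for $(Q,w,\lfloor B_wX\rfloor)$, where $C$ depends only on $M$ and the grid.

To see (L2), note that the $T^N$-image of the cell has diameter at most $e^{KN-a}$, so it meets boundedly many $Q$. Given $Q$, the cell determines $w$. By linearization it then confines $B_wX$ to a set of diameter $2$.

**Proof of Theorem 2.4.** Choose $\lambda>0$ with $J>e^{d\lambda}$, and $N_1$ with $\Delta_{N_1}<\lambda N_1/2$. By (3), Lemma 5.2 applies with $v=\lambda/2$. Fix $s$ so small that $v'>0$. Put $\kappa:=s\lambda/4$, and choose $N$ with
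$$C_*\sqrt{KN(1+\Delta_N)}<\kappa N,$$
where $C_*$ is a large constant that depends only on $M$ and the grid. All these strict inequalities persist in a $C^1$ neighbourhood, and we use nothing else about $T\in\mathcal E^2$.

**One step.** For a probability measure $\nu$ and a small $\eta\in(0,1]$, let $q:=1+\eta$ and
$$\rho_\nu(x,a):=e^{da}\nu(\mathbb B(x,e^{-a})),\qquad Z_\nu(a):=\int\rho_\nu(x,a)^\eta\,d\nu(x).$$
Each cell has boundedly many neighbours, so Hölder's inequality gives
$$e^{\eta da}\sum_{Q\in\mathcal P_a}\nu(Q)^q\le Z_\nu(a)\le C^\eta e^{\eta da}\sum_{Q\in\mathcal P_a}\nu(Q)^q. \tag{8}$$
Let $\tau:=\log s_i(B_N)$, with $i$ uniform on $\{1,\dots,d\}$. We claim that, for small $\eta$ and $a\ge a_0$, every $\nu$ satisfies
$$Z_{\nu P^N}(a)\le e^{\eta\kappa N}\int\mathbb E_x\,\rho_\nu(x,a+\tau)^\eta\,d\nu(x). \tag{9}$$

A probability vector $(\pi_c)$ with entropy $H$ satisfies $e^{-\eta H}\le\sum\pi_c^q\le e^{-\eta(H-1)}$. The first inequality is Jensen's. The second follows by Taylor expansion once $\eta$ is small in terms of the number of entries. Let $x$ have law $\nu(\cdot\mid Q)$. By (8), (L1) and (L2),
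$$Z_{\nu P^N}(a)\le C^\eta\sum_{Q\in\mathcal P_{a-KN}}\nu(Q)^q\sum_wp_w\exp\bigl(\eta\,[da+\log p_w-\mathsf H(B_wX)]\bigr).$$
The bracket varies by $O(KN)$ as $w$ varies. For small $\eta$ we may thus move the average over $w$ into the exponent, at the cost of a factor $e^\eta$. Now use $\log p_w=\sum_i\log s_i(B_w)$, Lemma 5.1 and Jensen's inequality. The inner sum is then at most
$$e^{C\eta\sqrt{KN(1+\Delta_N)}}\;\mathbb E_{x_Q}\exp\bigl(\eta\,[d(a+\tau)-\mathsf H(e^\tau X)]\bigr).$$
At the cost of a factor $C^\eta$, we may refine the lattice by a fixed factor. We then bound $e^{-\eta\mathsf H}$ by the mean $\eta$-th power of the mass of the cube containing $x$. This cube lies in $\mathbb B(x,e^{-a-\tau-1})$. Passing from $x_Q$ to $x$ changes $\tau$ and $\log p_w$ by $o(1)$. This proves (9).

**Iteration.** For $A\ge1$ put
$$\psi(a):=\min\{e^{-\eta sa},Ae^{-\eta(d+1)a}\},\qquad V(\nu):=\int_0^\infty\psi(a)Z_\nu(a)\,da\le A/\eta .$$
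We have $\psi(a-\tau)\le\psi(a)e^{\eta c\tau}$, where $c\in\{s,d+1\}$ depends only on $a$. Since $\mathbb E_x\tau\le-\lambda N$ and $|\tau|\le KN$, we get $\mathbb E_xe^{\eta c\tau}\le e^{-2\eta\kappa N}$ for small $\eta$. Integrating (9) gives
$$V(\nu P^N)\le e^{-\eta\kappa N}V(\nu)+C,$$
with $C$ independent of $A$ and $\nu$.

Take $A=e^{\eta\kappa n}$. Iteration shows that $\nu:=P^n(x,\cdot)$ has $V(\nu)\le C$, uniformly in $x$ and $n$. Since $Z_\nu(a)\le e^{\eta d}Z_\nu(a')$ for $a-1\le a'\le a$, we conclude that
$$Z_\nu(a)\le Ce^{\eta sa},\qquad0\le a\le\kappa n/(d+1). \tag{10}$$

**A uniform bound.** For an integer $a$, let $u^{(a)}$ be the conditional expectation of $u$ given $\mathcal P_a$. For $Q\in\mathcal P_a$ put $o_Q:=\sup_Q|u^{(a+1)}-u^{(a)}|$. Then $\sum_Qe^{-da}o_Q^2\le Ce^{-2sa}[u]^2$. Let $p\ge2$ be the exponent conjugate to $q$. By Hölder's inequality, (8) and (10),
$$\sum_Q\nu(Q)o_Q\le Z_\nu(a)^{1/q}\Bigl(\sum_Qe^{-da}o_Q^p\Bigr)^{1/p}\le Ce^{-sa/p}[u]^{2/p}\|u\|_\infty^{1-2/p}.$$
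Summing over the range in (10) gives
$$\|P^nu\|_\infty\le C\|u\|_{H^s}^{2/p}\|u\|_\infty^{1-2/p}+Ce^{-\kappa n/(d+1)}\mathrm{Lip}(u). \tag{11}$$

**The peripheral spectrum.** By (7), $P$ is power bounded and quasi-compact on $H^s$. Its spectrum on the unit circle consists of finitely many semisimple eigenvalues of finite multiplicity. Let $\chi$ be the monic polynomial that has these eigenvalues as simple roots.

For Lipschitz $f$, the functions $P^k\chi(P)f$ are uniformly bounded, decay exponentially in $H^s$, and have Lipschitz norm $O(L^k)$. Apply (11) to them with $k$ a small multiple of $n$. This gives, for some $b>0$,
$$\|P^n\chi(P)f\|_\infty\le Ce^{-bn}\|f\|_{\rm Lip}. \tag{12}$$

Let $z$ be a root of $\chi$, and write $\chi(\cdot)=(\cdot-z)\chi_z(\cdot)$. By (12), the sequence $z^{-n}P^n\chi_z(P)f$ converges uniformly. Its limit is a nonzero multiple of the spectral projection of $f$ onto the $z$-eigenspace. This eigenspace is finite-dimensional and Lipschitz functions are dense. So every eigenfunction $u$ is continuous.

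The function $(Pu)\circ T$ is a conditional expectation of $u$ with the same $L_2$ norm, so $z\,u\circ T=u$. If $z=1$, then every Lipschitz function of $u$ lies in the same eigenspace. Hence $u$ takes finitely many values, and it is constant because $M$ is connected. In general, $u^k$ is an eigenfunction for $z^k$, so $z^k=1$ for some $k\ge1$. Then $u^k$ is constant, hence $u$ is constant and $z=1$.

Thus $\chi(P)=P-I$, and $P^nf$ converges to $\int f\,d\mu$. Summing (12) gives (1). The last assertion of the theorem follows from Theorem 2.3. ∎

### 5.2 Proofs of Section 3

From now on $T$ is transversal and $t:=\log(1/\delta)$.

**Lemma 5.3.** *For every $0<v<\lambda_1$ there are $s\in(0,1)$ and $C$ such that $\|P^nu\|_{H^s}\le Ce^{-svn}\|u\|_{H^s}$ whenever $\int u\,d\mu=0$.*

**Proof.** Let $v<v_1<\lambda_1$, and choose $N$ with $\Delta_N<(\lambda_1-v_1)N$. The continuous function $G:=P^N\log\|DT^N\|$ has mean at least $\lambda_1N$. By (3), the Markov property and (1), for large $l$ we have
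$$\mathbb E_x\log|B_{lN}^{-\top}e|\ge\sum_{i<l}\bigl(P^{iN}G(x)-\Delta_N\bigr)\ge v_1lN$$
for all $x$ and $e$. Apply Lemma 5.2 with $s$ so small that $v<v'$ and $sv'<b$, and fix $v''\in(v,v')$.

For Lipschitz $u$ of mean zero, iterating (7) and using (1) gives $\|P^nu\|_{H^s}=O(e^{-sv''n})$. Hence the finite-rank spectral projection for $\{|z|>e^{-sv''}\}$ annihilates these functions. By density it annihilates all functions of mean zero. On this subspace the spectral radius is therefore at most $e^{-sv''}$. ∎

We measure the distance from equidistribution at scale $e^{-a}$ by
$$D(\nu,a):=\sum_{Q\in\mathcal P_a}\nu(Q)\log\frac{\nu(Q)}{\mu(Q)}=da-H_\nu(\mathcal P_a)+O(1).$$
The next lemma shows that it suffices to bound $D$ by $o(t)$.

**Lemma 5.4.** *Let $\gamma\in(0,1)$. There are $R$ and $C$ with the following property. For every large $t$ there are integers $0\le j_1\le\dots\le j_R\le(1+\gamma)t/\lambda_1$ such that, for all probability measures $\nu$ and all $n\ge(1+\gamma)t/\lambda_1$,*
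$$\|\nu P^n-\mu\|_\delta\le\frac Ct\sum_{i=1}^R\Bigl(1+D\bigl(\nu P^{n-j_i},(1+\gamma)t-\lambda_1j_i\bigr)\Bigr).$$

**Proof.** Let $A$ be a union of cells of $\mathcal Q_\delta$, and put $u:=(1-e^{(1+\gamma/8)t}\mathrm{dist}(\cdot,A))^+$. Then $u\ge1_A$, and $\|u-1_A\|_1\le Ce^{-\gamma t/8}$ by (2). Also $\|u\|_{H^s}\le Ce^{s(1+\gamma/8)t}$. Put $u_j:=P^ju-\int u\,d\mu$. It suffices to bound $\int u_0\,d(\nu P^n)$.

Let $a_j:=(1+\gamma/2)t-\lambda_1j$, and let $j_*$ be the last $j$ with $a_j\ge0$. Lemma 5.3, with $v$ close to $\lambda_1$, gives
$$\|u_j\|_{H^s}\le Ce^{s(a_j-\gamma t/4)},\qquad0\le j\le j_*. \tag{13}$$
Let $\tilde u_j(x)$ be the average of $u_j$ with weight proportional to $(e^{-a_j}-\mathrm{dist}(x,\cdot))^+$. Then
$$|\tilde u_j|\le1,\qquad\mathrm{Lip}(\tilde u_j)\le Ce^{a_j},\qquad\|\tilde u_j-u_j\|_2\le Ce^{-sa_j}[u_j]\le Ce^{-s\gamma t/4}.$$
Moreover, $\|\tilde u_0-u_0\|_\infty$ and $\|\tilde u_{j_*}\|_\infty\le C\|u_{j_*}\|_2$ are exponentially small in $t$.

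Choose nearly equally spaced integers $0=j_0<\dots<j_R=j_*$, and put $f_i:=P^{j_i-j_{i-1}}\tilde u_{j_{i-1}}-\tilde u_{j_i}$. By telescoping, up to an exponentially small error,
$$\int u_0\,d(\nu P^n)=\sum_{i=1}^R\int f_i\,d(\nu P^{n-j_i}).$$
We have $|f_i|\le2$ and $\|f_i\|_2\le Ce^{-s\gamma t/4}$. If $R$ is large, then also $\mathrm{Lip}(f_i)\le e^{a_{j_i}+\gamma t/4}$. So $f_i$ oscillates by at most $e^{-\gamma t/4}$ on the cells of $\mathcal P_a$, where $a:=(1+\gamma)t-\lambda_1j_i$.

Let $E$ be the union of the cells on which $|f_i|$ exceeds $2/t$ somewhere. Chebyshev's inequality gives $\mu(E)\le Ct^2e^{-s\gamma t/2}$. Every probability measure $\nu'$ satisfies $\nu'(E)\log(1/\mu(E))\le D(\nu',a)+\log2$. Hence $\int|f_i|\,d\nu'\le C(1+D(\nu',a))/t$, and the lemma follows. ∎

We study $I(m,a):=\mathbb E\,D(\nu P^m,a)$ in two settings.

- **(A)** $\nu$ is the conditional law of $x\sim\mu$ given $\Xi_0$. Then $\nu P^m$ is the corresponding conditional law of $x$ given $\Xi_m$.
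- **(B)** $\nu$ is a Dirac mass. All estimates will be uniform in its position.

In both settings, counting cells gives, for $a'\ge a\ge0$,
$$\begin{gathered}0\le I(m,a)\le da+C,\qquad I(m+1,a)\le I(m,a)+C,\\ -C\le I(m,a')-I(m,a)\le d(a'-a)+C.\end{gathered} \tag{14}$$
For the step from $m$ to $m+1$, note that $T$ is Lipschitz and maps $\nu P^{m+1}$ to $\nu P^m$.

We call $k$ *admissible* if $k=d$, or if we are in setting (A) and $1\le k<d$ satisfies $\lambda_{k+1}<\min(0,\lambda_k)$. In the second case we use Pesin's stable manifold and absolute continuity theorems. For $C^2$ endomorphisms, see [15] and [17, Chapter V]. We need them in the following form.

**(P)** *Let $\lambda_{k+1}<\lambda'<0$. There are a measurable partition $\zeta$ and a finite measurable function $C(x)$ such that, for almost every $x$, the following hold. The atom $\zeta(x)$ lies in an embedded $C^1$ disc of dimension $d-k$, whose tangent space at $x$ is the Oseledets space $S(x)$ of the exponents $\lambda_{k+1},\dots,\lambda_d$. The conditional measure $\mu_x$ on $\zeta(x)$ is absolutely continuous with respect to the volume of this disc. For all $x'\in\zeta(x)$ and $j\ge0$,*
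$$\mathrm{dist}(T^jx,T^jx')\le C(x)e^{\lambda'j}\,\mathrm{dist}(x,x').$$

**Lemma 5.5.** *Let $k$ be admissible and $\varepsilon>0$. There are $N$ and $a_0$, independent of $t$, such that*
$$I(m+N,a)\le\frac1k\sum_{i=1}^kI(m,a-\lambda_iN)+\varepsilon N$$
*whenever $a,m\ge a_0$ and, if $k<d$, also $a\ge t+(\lambda_{k+1}+\varepsilon)m+a_0$.*

**Proof.** We take $N$ large along a sequence with $\Delta_N=o(N)$, and then take $a_0$ large. In this proof, constants $C$ do not depend on $N$.

Use the local picture with $x$ drawn from $\nu P^m$. In setting (A), the unconditional law of $x$ is $\mu$. Let $\mathsf H^*$ denote $\mathsf H$ conditioned on $Q$, on $B$ and, in setting (A), on $\Xi_m$. Put $\Sigma(m,a):=da-I(m,a)$ and $\Sigma_0:=\Sigma(m,a-KN)$. The chain rule for entropy, (L1) and (L2) give
$$\Sigma(m+N,a)\ge\Sigma_0-\mathbb E\log|\det B|+\mathsf H^*(BX)-C. \tag{15}$$
The error from (L1) is $o(1)$, because given $Q$ the number of possible values is bounded in terms of $N$. For $|\tau|\le KN$ we also have
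$$\Sigma(m,a+\tau)\le\Sigma_0+\mathsf H^*(e^\tau X)+C. \tag{16}$$

**The stable directions carry full entropy.** For subspaces $S=S_Q$ of dimension $d-k$, put $\bar X:=\pi_{S^\perp}X$. Let $\bar B:S^\perp\to(BS)^\perp$ be the quotient map, so that $\bar B\bar X=\pi_{(BS)^\perp}BX$. We claim that the $S_Q$ can be chosen such that
$$\mathsf H^*(BX)\ge\mathsf H^*(\bar B\bar X)+\mathbb E\log|\det(B|_S)|+(d-k)KN-C. \tag{17}$$

This is trivial for $k=d$. For $k<d$ we may assume $\lambda':=\lambda_{k+1}+\varepsilon<0$, and we apply (P). In the proof of (17), $N$ is fixed, limits refer to $a_0\to\infty$, and all entropies are conditioned on $Q$ and $B$. By Lusin's theorem we can choose the $S_Q$ so that the angle between $S(x)$ and $S_Q$ tends to zero in probability.

Let $x'$ be a conditionally independent copy of $x$ given $\zeta$ and $Q$, with rescaled coordinate $X'$. Since $x'$ lies on a $C^1$ disc tangent to $S(x)$, we have $\bar X'-\bar X\to0$ in probability. By (P), (2) and invariance of $\mu$, for every $C_1$,
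$$\Pr\bigl(\Xi_m(x')\ne\Xi_m(x)\bigr)\le\mu\{C(x)>C_1\}+\sum_{j\ge m}cC_1e^{\lambda'j+KN-a+t}.$$
Since $a\ge t+\lambda'm+a_0$, this probability tends to zero.

Put $\omega:=\lfloor BX\rfloor$ and $\bar\omega:=\lfloor\bar B\bar X\rfloor$. The number of their values is bounded in terms of $N$. Once we condition on $\zeta$, further conditioning on $x'$ changes no entropy. With probability $1-o(1)$, the point $x'$ determines $\Xi_m$ and leaves boundedly many values for $\bar\omega$. As in Fano's inequality, it follows that
$$H(\omega\mid\Xi_m,\zeta)\ge H(\omega\mid\zeta)-o(1),\qquad H(\bar\omega\mid\zeta)\le C.$$
Since also $H(\bar\omega\mid\omega)\le C$, we obtain
$$H(\omega\mid\Xi_m)\ge H(\bar\omega\mid\Xi_m)+H(\omega\mid\bar\omega,\Xi_m,\zeta)-C\ge H(\bar\omega\mid\Xi_m)+H(\omega\mid\zeta)-C.$$

It remains to bound $H(\omega\mid\zeta)$ from below. The conditional probability of the observed value of $\omega$ is at most
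$$\frac{\mu_x\{x'\in Q:|B(X'-X)|\le\sqrt d\}}{\mu_x(\mathbb B(x,e^{KN-a}))}\cdot\frac{\mu_x(\mathbb B(x,e^{KN-a}))}{\mu_x(Q)} .$$
The second ratio is at least one. Its mean is at most $C$, because every cell has boundedly many neighbours.

For almost every $x$, Lebesgue's differentiation theorem shows that the blow-ups of $\mu_x$ at $x$ converge to a positive multiple of Lebesgue measure on $S(x)$. The matrices $B$ range over a compact set. Hence, with probability $1-o(1)$, the first ratio is at most $C|\det(B|_S)|^{-1}e^{-(d-k)KN}$. On the exceptional event we bound the conditional probability by one. Taking logarithms and expectations proves (17).

**The remaining directions.** For $W\subset S^\perp$ we have $|\det(\bar B|_W)|=|\det(B|_{S\oplus W})|/|\det(B|_S)|$. Hence $\ell(\bar B,W)\le\ell(B,S\oplus W)$, and Lemma 5.1 applies to $\bar B$ in dimension $k$ with error $o(N)$.

Next, $\bar B^{-\top}$ is the restriction of $B^{-\top}$ to $S^\perp$. Therefore
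$$s_i(\bar B^{-1})\le s_i(B^{-1}),\qquad\sum_{i\le k}\log\frac{s_i(B^{-1})}{s_i(\bar B^{-1})}=\ell(B,S).$$
By Oseledets' theorem, the continuous function $x\mapsto\mathbb E_x\sum_i|\log s_i(B_N^{-1})-\lambda_iN|$ has $\mu$-mean $o(N)$. For large $a_0$, its mean at $x_Q$ is also $o(N)$; in setting (B) this uses (1). Consequently $\mathbb E|\log s_i(\bar B^{-1})-\lambda_iN|=o(N)$ for $i\le k$.

Rescaling a vector by $e^\tau$ changes $\mathsf H$ by at most $d|\tau|+C$. Since $|\det B|=|\det(B|_S)|\,|\det\bar B|$, we now get from (15), (17) and Lemma 5.1 that
$$\Sigma(m+N,a)\ge\Sigma_0+(d-k)KN+\frac1k\sum_{i\le k}\bigl[k\lambda_iN+\mathsf H^*(e^{-\lambda_iN}\bar X)\bigr]-o(N).$$
Because $|X|\le e^{KN}$, we have
$$\mathsf H^*(e^{-\lambda_iN}X)\le\mathsf H^*(e^{-\lambda_iN}\bar X)+(d-k)(K-\lambda_i)N+C .$$
Together with (16), this yields
$$\Sigma(m+N,a)\ge\frac1k\sum_{i\le k}\bigl[\Sigma(m,a-\lambda_iN)+d\lambda_iN\bigr]-o(N),$$
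which is the assertion. ∎

We now follow the finest scale at which $I$ is negligible. Let $v_k:=(\lambda_1+\dots+\lambda_k)/k$, so that $\lambda_1=v_1\ge\dots\ge v_d>0$. In setting (B), put $a^*(m):=v_dm$. In setting (A), let $k_0$ be the number of non-negative exponents, and let $a^*(m)$ be the unique solution $a$ of
$$\sum_{i\le k_0}(a-\lambda_im)+\sum_{i>k_0}\min\{t,\,a-\lambda_im\}=0. \tag{18}$$
Equivalently, $a^*(m)=\max_{k_0\le k\le d}\{v_km-(d-k)t/k\}$. In both settings $a^*(0)=0$, and $a^*$ is increasing with slope at most $\lambda_1$.

**Lemma 5.6.** *For every $C_1\ge1$ we have $\max_{m\le C_1t}I(m,a^*(m))=o(t)$.*

**Proof.** In setting (B), put $k(m):=d$. In setting (A), let $d-k(m)$ be the number of indices $i>k_0$ with $a^*(m)-\lambda_im>t$. Then $k(m)$ is admissible and non-increasing in $m$.

Consider an integer interval $[m',m]\subset[0,C_1t]$ on which this function has a constant value $k$. By (18), $a^*$ has slope $v_k$ there. If $k<d$, then also $a^*(j)\ge t+\lambda_{k+1}j$ on the interval. There are at most $d$ maximal intervals of this kind. By (14) it suffices to prove
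$$I(m,a^*(m))\le I(m',a^*(m'))+o(t).$$

Fix $\varepsilon\in(0,1)$, and apply Lemma 5.5 with $\varepsilon/C_1$. Let $(A_i)$ be the random walk that starts at $a^*(m)+4\varepsilon t$ and whose steps are uniform on the list $-\lambda_1N,\dots,-\lambda_kN$. Stop it when $m-(i+1)N<m'+a_0$, or when it deviates by more than $\varepsilon t$ from its mean $a^*(m-iN)+4\varepsilon t$. By Kolmogorov's inequality, such a deviation has probability $O(1/t)$.

For large $t$, the conditions of Lemma 5.5 hold up to the stopping time. So the stopped process
$$I(m-iN,A_i)+i\varepsilon N/C_1$$
is a submartingale, and it is bounded by $O(t)$. Optional stopping and (14) give
$$I(m,a^*(m))\le I(m',a^*(m'))+(5d+1)\varepsilon t+O(1).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.2.**

**Above the thresholds.** By monotonicity it suffices to treat the smallest $n$ in each range. For $\beta$ we use setting (A) with $n=\lceil(1+\gamma)dt/h\rceil$. For $\phi$ we use setting (B) with $n=\lceil(1+\gamma)dt/F\rceil$.

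In both cases $n\ge(1+\gamma)t/\lambda_1$ and $a^*(n)\ge(1+\gamma)t$. In setting (A), the latter holds because the left side of (18) at $a=(1+\gamma)t$ is at most $(1+\gamma)dt-hn\le0$. The bound on the slope gives
$$a^*(n-j)\ge(1+\gamma)t-\lambda_1j .$$
By Lemma 5.6 and (14), each term $D$ in Lemma 5.4 has expectation $o(t)$. Hence $\beta_\delta(n)\to0$ and $\phi_\delta(n)\to0$, respectively.

For $\alpha$, take $A$ and $u$ as in the proof of Lemma 5.4. For every Borel set $E$ and $n\ge j_*$,
$$|\mu(A\cap T^{-n}E)-\mu(A)\mu(E)|\le2\|u-1_A\|_1+\|u_{j_*}\|_2 .$$
This tends to zero by (13).

**Below the threshold for $\phi$.** Let $n=\lfloor(1-\gamma)dt/F\rfloor$. By the ergodic theorem, the set $G:=\{|\det DT^n|\le e^{(1-\gamma/2)dt}\}$ has measure $1-o(1)$. So $P^n(y,G)=1-o(1)$ for some $y$. Every atom of $P^n(y,\cdot)$ in $G$ has mass at least $e^{-(1-\gamma/2)dt}$. These atoms therefore occupy cells of total volume $O(e^{-\gamma dt/2})$, and $\phi_\delta(n)\to1$.

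**Below the threshold for $\beta$.** We use Ruelle's counting argument [18]. Fix a large $N$, and let $\mathcal N(Q)$ be the number of cells of $\mathcal Q_\delta$ that meet $T^NQ$. For small $\delta$ and $x\in Q$, linearization gives
$$\mathcal N(Q)\le C\prod_i\max\{1,s_i(DT^N(x))\}.$$
The logarithm of the right side has mean $hN+o(N)$. Let $l:=\lceil(1-\gamma)dt/(hN)\rceil$. Since $T^N$ is ergodic, with probability $1-o(1)$ we have
$$\prod_{i<l}\mathcal N(\xi_{iN})\le e^{(1-\gamma/2)dt}.$$

The weights $\prod_{i<l}\mathcal N(Q_i)^{-1}$ of the possible paths $(Q_0,\dots,Q_l)$ from a given $Q_0$ sum to at most one. So at most $e^{(1-\gamma/2)dt}$ of these paths satisfy the last bound. For each $n\le lN$, the pair $(\xi_0,\xi_n)$ thus lies with probability $1-o(1)$ in a set of $O(e^{(2-\gamma/2)dt})$ pairs. Under the product law, this set has probability $O(e^{-\gamma dt/2})$. This proves the assertion on pairs, and hence $\beta_\delta(n)\to1$.

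**Below the threshold for $\alpha$.** Fix a large $N$, and put $l:=\lceil(1-\gamma)t/(\lambda_1N)\rceil$. By the ergodic theorem, with probability $1-o(1)$,
$$\prod_{i<l}2\|DT^N(T^{iN}x)\|\le e^{(1-\gamma/2)t}.$$
All factors exceed one. Induction on $i$ then shows that $T^{lN}\mathcal Q_\delta(x)$ has diameter at most $e^{-\gamma t/2}$.

Take a closed set $E$ with $\mu(E)=1/2$. Let $A$ be the union of the cells that meet $T^{-lN}E$, and let $A'$ be the event that $\xi_{lN}$ meets $E$. Both differ from $T^{-lN}E$ by sets of measure $o(1)$. Hence $\alpha_\delta(lN)\to1/4$, and monotonicity completes the proof. ∎

### 5.3 Proofs of Section 4

**Proof of Corollary 4.1.** Generate $\xi_{(l-1)n},\dots,\xi_0$ in this order. At each step, couple the conditional law of $\xi_{in}$, given the states already generated, maximally with the law of $\xi_0$. The second coordinates of these couplings are i.i.d. By stationarity and convexity, each step fails with probability at most $\beta_\delta(n)$.

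Below the threshold, split the sample into $\lfloor l/2\rfloor\ge l/3$ disjoint consecutive pairs. By the last assertion of Theorem 3.2, under any coupling each pair contains a disagreement with probability $1-o(1)$. ∎

**Proof of Corollary 4.2.** We have $\int u\,(g\circ T^n)\,d\mu=\int(P^nu)\,g\,d\mu$. So (1) bounds the correlation of $u$ and $g\circ T^n$ by $ce^{-bn}\|u\|_{\rm Lip}\|g\|_1$. The Lipschitz semi-norm satisfies $\mathrm{Lip}(e^u)\le\|e^u\|_\infty\mathrm{Lip}(u)$. These are the hypotheses of [11, Theorem 3.1] with mixing exponent one, and its conclusion is the stated inequality. ∎
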